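# Tracking the River with the Loss as a Clock: A Short Proof of the River Valley Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2024) explain the Warmup-Stable-Decay schedule through a *river valley* landscape. Their central theorem says that gradient flow and gradient descent stay near the river and follow it at a predictable pace. Its proof builds a projection onto the river as the limit of an auxiliary flow, and then estimates the Jacobian of that limit. We give a proof without this projection. We pair each iterate with the river point *of equal loss*, and the pace follows from the chain rule. Three short lemmas cover continuous and discrete time together, with weaker hypotheses and the same or better constants. We also give a short proof of the accompanying results for stochastic gradient descent. Two corrections are needed: the original neighborhood condition cannot be satisfied, and the original stable-phase formula misses a factor of $1/2$ and a transient term.

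## 1 Introduction

The Warmup-Stable-Decay (WSD) schedule (Hu et al., 2024) holds the learning rate constant for most of training and lowers it quickly at the end. The loss improves slowly at first and then drops during the decay. Wen et al. (2024) account for this with a landscape of steep hillsides around a gently descending curve, the *river*. The sum of the learning rates determines the progress along the river, while the current learning rate determines the height above it.

This account rests on a tracking theorem, stated for gradient flow as their Theorem 3.2 and for gradient descent as their Theorem 3.3. Its proof takes twenty-two lemmas. Many of them concern a projection $\Phi$ onto the river, defined by running an ODE for infinite time. One must show that $\Phi$ exists, invoke a theorem of Falconer (1983) to differentiate it, and control its derivative through coupled differential inequalities. We ask:

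*Can progress along the river be measured without differentiating a projection?*

It can. The loss is strictly monotone along the river, so it already serves as a coordinate there. Our proof has three steps.

1. **The gradient aligns with the flat direction.** A single one-step inequality shows this for both gradient flow and gradient descent.
2. **An aligned point is near a river point of equal loss.** We find that point by minimizing a continuous function on a compact piece of a level set.
3. **Equal loss forces nearly equal pace.** The two points have almost the same gradient, so they lose height at almost the same rate.

This proves the tracking theorem at full strength, using only calculus. The complete argument is in Appendices A.1–A.3.

We then treat stochastic gradient descent (SGD). We prove the original decay-phase theorem and a corrected stable-phase theorem. We do not prove the stable-phase formula as printed, because it fails once the hypotheses are made satisfiable (Appendix A.6).

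## 2 Related Work

**River Valley Landscapes.** The model and the statements studied here are due to Wen et al. (2024). We keep several of their ideas and prove everything we use. These ideas are the comparison of the sharp and flat parts of the gradient through a linear potential, the bound on the tangent of the river, and, for SGD, separation of variables followed by coupling with a linear process.

The only later proof of the tracking theorem that we know is by Lu et al. (2026). Under additional third-derivative and scale conditions, they raise the admissible learning rate to about $1.9/\gamma_{\max}$. They do so by replacing the alignment lemma and retaining the rest of the original argument. Our Theorem 3.3 includes this range of learning rates. We do not treat their results on momentum.

**Gradient Extremals and Talwegs.** A curve on which the gradient is an eigenvector of the Hessian is classically called a gradient extremal. It consists of critical points of the gradient norm on level sets (Hoffman et al., 1986). Comparing a gradient trajectory with such a curve level by level is a known way to bound its length (D'Acunto and Kurdyka, 2021; see also Bolte et al., 2010). We borrow this viewpoint and use it to compare times. Bégout et al. (2026) study alignment with these curves near nondegenerate critical points, whereas here the gradient never vanishes.

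**Error Bounds and Stochastic Stability.** The penalized minimization in Lemma A.2 is the standard route from Ekeland's principle to an error bound (Ekeland, 1974; Azé and Corvellec, 2004). Bounding exit probabilities by a supermartingale is due to Kushner (1967), and Steinhardt and Tedrake (2011) use exponential functions for this purpose. The stationary loss $\eta\sigma^2/4$ of SGD on a one-dimensional quadratic is classical. It appears in the river valley setting in Liu et al. (2025).

## 3 Theoretical Analysis with the Loss as a Clock

**Intuition and Outline.** On the river, the gradient points in the flat direction. Near the river, the flat part of the gradient changes slowly with position. A trajectory whose gradient is almost flat therefore descends at almost the same rate as the river beside it. Theorems 3.2 and 3.3 make this precise, and Theorems 3.4 and 3.5 add noise. Their numbers match those in the arXiv version of Wen et al. (2024).

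### 3.1 Setting and Assumptions

Let $L:\mathbb R^d\to\mathbb R$ be differentiable, with $d\ge2$. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\nabla^2L(w)$, and $v(w)$ for a unit eigenvector of $\lambda_d$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumption 1 (River).** There is a one-dimensional manifold $\mathcal M$ on which $\nabla L$ is parallel to $v$.

**Assumption 2 (Regularity).** On an open set $U\supset\mathcal M$, for positive constants $\gamma,\gamma_{\rm flat},\gamma_{\max},\Delta_{\min},\Delta$ and some $\kappa\in[0,0.01)$:

1. $L$ is $C^3$.
2. $\|\nabla^2L\|\le\gamma_{\max}$.
3. $\lambda_{d-1}>\mu:=\gamma+4\gamma_{\rm flat}$ and $|\lambda_d|<\gamma_{\rm flat}$.
4. $\Delta_{\min}<|\nabla L|\le\Delta$ and $\|\nabla v\|\le\kappa\gamma/(2\Delta)$.
5. $\nabla L$ is parallel to $v$ only on $\mathcal M$.

**Definition 3.1.** A loss satisfying Assumptions 1 and 2 is a *river valley*.

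**Reference Flow.** Let $P_{\mathcal M}$ be the projection onto the tangent line of $\mathcal M$, and let $x$ be a maximal solution of
$$\dot x=-P_{\mathcal M}(x)\nabla L(x).$$
As in the original statement, which equates $\operatorname{dist}(w,\mathcal M)$ with $\min_t|x(t)-w|$, the river is the single curve traced by $x$.

**Staying in $U$.** Since Assumption 2 says nothing outside $U$, the path $w(t)$ under study must remain inside it.

**Assumption 3 (Containment).** For some $r>2\kappa\Delta/\gamma$, the closed $r$-neighborhood of the path lies in $U$ over the time interval considered.

Wen et al. require a radius $r>10\Delta/\gamma$ around gradient flows started in a set $V$, and their discrete-time lemmas take the iterates to lie in $V$. This implies Assumption 3.

The smaller radius matters. Under Assumption 2, **no ball of radius greater than $2\Delta/\gamma$ fits in $U$** (Appendix A.6), so their $V$ must be empty. Our proofs make no use of this inconsistency, and our assumptions can be met. For example, take $L(a,y)=(y-\alpha\sin a)^2-a$ on the strip $|y|<1$, with $\alpha$ small and the flow started in $|y|\le1/2$.

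### 3.2 Gradient Flow Dynamics

Consider $\dot w=-\nabla L(w)$, and put
$$T_{\rm converge}=\frac2\gamma\log\frac{2\Delta}{\kappa\Delta_{\min}}.$$

**Theorem 3.2.** *Let $L$ be a river valley, and let the gradient flow satisfy Assumption 3 on $[0,T_{\max}]$. There is a shift $T_0$ such that, for every $t\in[T_{\rm converge},T_{\max}]$, some $\tilde t$ satisfies*
$$|x(T_0+\tilde t)-w(t)|\le 2\kappa\Delta/\gamma,\qquad |\tilde t-t|\le5\kappa t.$$

At $t=T_{\rm converge}$ this gives the convergence part of the original theorem. For later times it gives the tracking part, with $5\kappa$ in place of $30\kappa$. The proof is in Appendix A.3.

*Proof Sketch.* Define a clock $\theta$ by $L(x(\theta(t)))=L(w(t))$. Then
$$\theta'(t)=\frac{|\nabla L(w(t))|^2}{|P_{\mathcal M}\nabla L(x(\theta(t)))|^2}.$$
Once the gradient has aligned, the two points are close and this ratio is $1+O(\kappa)$.

### 3.3 Gradient Descent Dynamics

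Consider $w_{k+1}=w_k-\eta_k\nabla L(w_k)$ with $0<\eta_k\le\eta$. Put $t_k=\sum_{j<k}\eta_j$, and let $w(t)$ be the piecewise linear path with $w(t_k)=w_k$.

**Theorem 3.3.** *Let $L$ be a river valley, let $\eta\le2/(\gamma_{\max}+\mu)$, and let the path satisfy Assumption 3 on $[0,T_{\max}]$. Put $t_*=0$ if $w_0\in\mathcal M$, and otherwise let $t_*$ be the first $t_k\ge T_{\rm converge}$. There is a shift $T_0$ such that, for every $t\in[t_*,T_{\max}]$, some $\tilde t$ satisfies*
$$|x(T_0+\tilde t)-w(t)|\le2\kappa\Delta/\gamma,\qquad|\tilde t-t|\le(11\kappa+2\eta\gamma_{\rm flat})\,t.$$

The proof is also in Appendix A.3. The original theorem is the case of a start on the river and a constant step $\eta<\gamma/(2\gamma_{\max}^2)$. It has distance $10\kappa\Delta/\gamma$ and relative time error $30\kappa+4\eta\gamma_{\rm flat}$.

For a start on the river, one may place the margin around the river instead of the path. Suppose $U$ contains the closed $2r$-neighborhood of $\mathcal M$, with $r>2\kappa\Delta/\gamma$. Assumption 3 then holds up to the first time the path is at distance $r$ from $\mathcal M$, and the theorem shows that this time never comes.

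### 3.4 Stochastic Gradient Descent Dynamics

Following Wen et al., we now take the river to be straight and the noise to be orthogonal to it.

**Assumption 4 (Straight River and Regularity for SGD).** On $U$ we have $\nabla v=0$, $\sum_i|\lambda_i|\le\tau$ and $\|\nabla^3L\|\le\rho$, where $\Delta\rho\le\kappa'\gamma^2$. Moreover, $|L|\le M$ everywhere.

The bound on the loss is two-sided, as it is in the original proof. For independent $\xi_k\sim\mathcal N(0,\sigma^2(I-vv^\top))$ with $\sigma>0$, consider
$$\tilde w_{k+1}=\tilde w_k-\eta_k\nabla L(\tilde w_k)+\eta_k\xi_k,\qquad\tilde w_0\in\mathcal M.$$
We impose Assumption 3 only on the *noiseless* path with the same start and steps.

Fix $\delta\in(0,1)$ and a horizon $T\ge1/\gamma$. Put $C=4\log(8\gamma T/\delta)$ and $R=(Cd\eta\sigma^2/\gamma)^{1/2}$, and require
$$\eta\le\frac1{2\gamma_{\max}},\qquad R+\frac{\rho R^2}{2\gamma}\le r.\tag{1}$$
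The original small-learning-rate assumption implies (1). Our error term is
$$\epsilon_L=\tau\eta^2\sigma^2+\rho R^3+C\kappa'd\eta\sigma^2+\delta(2M+d\eta\sigma^2).$$
This is the original expression, with $C$ in place of $200\log(64\gamma T/\delta)$.

#### 3.4.1 Stable Phase

**Theorem 3.4.** *Suppose Assumptions 1–4 and (1) hold, and $\eta_k=\eta$. There is a shift $T_0$ such that, for every $k\le T/\eta$, some $\tilde t$ with $|\tilde t-t_k|\le2\eta\gamma_{\rm flat}t_k$ satisfies*
$$\frac{(d-1)\eta\sigma^2}4\left(1-e^{-2\gamma\eta k}\right)-\epsilon_L\le\mathbb E L(\tilde w_k)-L(x(T_0+\tilde t))\le\frac{(d-1)\eta\sigma^2}4+\epsilon_L.$$

The proof is in Appendix A.5. The original statement gives the value $(d-1)\eta\sigma^2/2$ for all $k\ge1/(\eta\gamma)$, and Appendix A.6 shows that it needs correcting. Its conclusion that the excess loss is linear in $\eta$ stands.

#### 3.4.2 Decay Phase

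Let $k_s=\lceil T/\eta\rceil$, and use the schedule
$$\eta_k=\eta\quad(k<k_s),\qquad\eta_k=\frac{\eta}{2+(k-k_s)\eta\gamma}\quad(k\ge k_s).\tag{2}$$

**Theorem 3.5.** *Suppose Assumptions 1–4 and (1) hold, with the schedule (2). There is a shift $T_0$ such that, for every integer $k\in[k_s,1.1k_s]$, some $\tilde t$ with $|\tilde t-t_k|\le2\eta\gamma_{\rm flat}t_k$ satisfies*
$$\mathbb EL(\tilde w_k)-L(x(T_0+\tilde t))\le\frac{(d-1)\eta_k\sigma^2}2+\epsilon_L.$$
*The statement also holds with $t_k$ replaced by $T(k)=T+\sum_{i=k_s}^k\eta_i$.*

The version with $T(k)$ is the original one. The proof is in Appendix A.5. Since $\eta_{k_s}=\eta/2$, the upper bounds of Theorems 3.4 and 3.5 agree where the two phases meet.

### 3.5 Future Extensions

A loss value identifies a river point only when the river is one-dimensional, so rivers of higher dimension would need further coordinates. We also leave open the case of SGD along a curved river.

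## 4 Conclusion

Matching points by their loss reduces river tracking to an alignment inequality, a minimization on a level set, and the chain rule. The same argument handles gradient flow and gradient descent. It needs only a thin neighborhood of the path, which makes the hypotheses of the theorem satisfiable.

## References

- D. Azé and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV* 10, 2004.
- P. Bégout, J. Bolte, T. Mariotti and F. J. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.
- J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
- D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127, 2021.
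- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.
- K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27, 1983.
- D. K. Hoffman, R. S. Nord and K. Ruedenberg. Gradient extremals. *Theor. Chim. Acta* 69, 1986.
- S. Hu et al. MiniCPM: Unveiling the potential of small language models with scalable training strategies. arXiv:2404.06395, 2024.
- H. J. Kushner. *Stochastic Stability and Control.* Academic Press, 1967.
- Z. Liu, Y. Liu, J. Gore and M. Tegmark. Neural thermodynamic laws for large language model training. arXiv:2505.10559, 2025.
- M. Lu, Z. Bian, K. Wen, B. Wu, S. Chen, T. Wang and Z. Li. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957, 2026.
- J. Steinhardt and R. Tedrake. Finite-time regional verification of stochastic nonlinear systems. *Robotics: Science and Systems*, 2011.
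- K. Wen, Z. Li, J. Wang, D. Hall, P. Liang and T. Ma. Understanding Warmup-Stable-Decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192, 2024.

## A Omitted Proofs

### A.1 Notation

On $U$, write
$$g=\nabla L,\quad H=\nabla^2L,\quad P_F=vv^\top,\quad P_S=I-P_F,\quad f=P_Fg,\quad s=P_Sg.$$
Thus $f$ and $s$ are the flat and sharp parts of the gradient, and $\mathcal M=\{s=0\}$. Both projections commute with $H$, and they are $C^1$ because $\lambda_d$ is simple.

A directional derivative $v'$ of $v$ is orthogonal to $v$, so $\|v'v^\top+vv'^\top\|=|v'|$. Hence
$$\|DP_F[u]\|\le\frac{\kappa\gamma}{2\Delta}|u|.\tag{3}$$
With $Eu:=DP_F[u]\,g$, the product rule gives $Df=P_FH+E$. Therefore
$$Ds=P_SH-E,\qquad\|E\|\le\frac{\kappa\gamma}2,\qquad\|Df\|\le\beta:=\gamma_{\rm flat}+\frac{\kappa\gamma}2\le\frac\mu4.\tag{4}$$
Call a point *aligned* if $|s|\le\frac32\kappa|g|$ there.

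### A.2 Landscape Analysis

The first lemma shows that the loss is a coordinate on the river.

**Lemma A.1.** *The function $\Lambda=L\circ x$ satisfies*
$$(1-\kappa^2/4)\,|g(x)|^2\le-\Lambda'\le|g(x)|^2.$$
*In particular, it has a $C^1$ inverse on $L(\mathcal M)$.*

*Proof.* Let $u$ be a unit tangent to $\mathcal M$. Since $Ds[u]=0$, (4) gives $\mu|P_Su|\le|P_SHu|\le\kappa\gamma/2$, so $|P_Su|\le\kappa/2$. As $g$ is parallel to $v$, we have $-\Lambda'=\langle g,u\rangle^2=|g|^2(1-|P_Su|^2)$. ∎

The second lemma takes the place of the projection $\Phi$.

**Lemma A.2.** *Let $w$ be aligned, and put $G=|g(w)|$. Suppose $U$ contains a closed ball $B$ around $w$ of radius greater than $2\kappa\Delta/\gamma$. Then some $p\in\mathcal M$ satisfies*
$$L(p)=L(w),\qquad|p-w|\le2\kappa G/\mu,\qquad|g(p)-g(w)|\le2\kappa G.$$

*Proof.* Let $p$ minimize
$$F(z)=|s(z)|+\tfrac34\mu|z-w|$$
on the compact set $B\cap\{L=L(w)\}$. From $F(p)\le F(w)\le\frac32\kappa G$ we get $|s(p)|\le\frac32\kappa G$ and $|p-w|\le2\kappa G/\mu$. So $p$ is interior to $B$, and by (4),
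$$|f(p)-g(w)|\le\beta|p-w|+|s(w)|\le2\kappa G.$$
It remains to show that $s(p)=0$.

Suppose not, and evaluate everything at $p$. We have $|f|\ge0.98G$ and $|s|\le0.015G$, so $|f|/|g|\ge0.98$. The unit vector
$$u=\frac{|f|}{|g|}\frac s{|s|}-\frac{|s|}{|g|}\frac f{|f|}$$
is orthogonal to $g\neq0$, and hence tangent to the level set. By (4), the derivative of $|s|$ along $u$ is
$$\Big\langle\frac s{|s|},\,P_SHu-Eu\Big\rangle\ge\mu\frac{|f|}{|g|}-\frac{\kappa\gamma}2>\frac34\mu.$$
The penalty in $F$ is $\frac34\mu$-Lipschitz. Moving within the level set in direction $-u$ therefore decreases $F$, a contradiction. ∎

The third lemma shows that a gradient step improves alignment. Put
$$c=\tfrac54\kappa,\qquad\psi=|s|-c|f|,\qquad\nu=\tfrac45\gamma+\beta.$$
Since $\kappa<0.01$, we have $(1+c)\nu\le\mu$.

**Lemma A.3.** *Let $0\le\eta\le2/(\gamma_{\max}+\mu)$, and suppose that $z_t=z-tg(z)$ lies in $U$ for $0\le t\le\eta$. Then $\psi(z_\eta)\le(1-\eta\nu)\psi(z)$.*

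*Proof.* Here $g,s,f$ without an argument are evaluated at $z$. The symmetric matrix $K=P_SH+\mu P_F$ has spectrum in $[\mu,\gamma_{\max}]$, and $P_SH=KP_S$. By (3), $|P_S(z_t)g-s|\le\frac12t\kappa\gamma|g|$. Hence (4) gives
$$\frac d{dt}s(z_t)=-K(z_t)\,s+e_t,\qquad|e_t|\le\frac{\kappa\gamma}2(1+t\gamma_{\max})|g|.$$
The bound on $\eta$ implies $\|I-\int_0^\eta K(z_t)\,dt\|\le1-\eta\mu$ and $\eta\gamma_{\max}\le2$. Integrating, and using (4) for $f$, we obtain
$$|s(z_\eta)|\le(1-\eta\mu)|s|+\eta\kappa\gamma|g|,\qquad|f(z_\eta)|\ge|f|-\eta\beta|g|.$$
Since $\kappa\gamma+c\beta=c\nu$ and $|g|\le|s|+|f|$,
$$\psi(z_\eta)\le(1-\eta\mu+\eta c\nu)|s|-c(1-\eta\nu)|f|\le(1-\eta\nu)\psi(z).\qquad∎$$

### A.3 Proof of Theorems 3.2 and 3.3

For the flow, put $t_*=T_{\rm converge}$. For descent, note that $\mu\le\gamma_{\max}$ gives $\eta\nu\le\eta\mu\le1$.

**Alignment.** In both cases,
$$\psi(w(t))\le e^{-\nu t}|s(w(0))|.\tag{5}$$
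For descent, apply Lemma A.3 to each completed step and to the last partial step. For the flow, $w(t+h)=w(t)-hg(w(t))+o(h)$ and $\psi$ is locally Lipschitz. Lemma A.3 thus bounds the upper right derivative of $\psi(w(t))$ by $-\nu\psi(w(t))$, so $e^{\nu t}\psi(w(t))$ is nonincreasing.

If $w(0)\in\mathcal M$, the right side of (5) is zero. If $t\ge T_{\rm converge}$, it is at most
$$\Delta\Big(\frac{\kappa\Delta_{\min}}{2\Delta}\Big)^{8/5}\le\frac{\kappa\Delta_{\min}}4\le\frac\kappa4|g(w(t))|.$$
So $w(t)$ is aligned for all $t\in[t_*,T_{\max}]$.

**Distance.** For these $t$, Lemma A.2 gives a river point $p$ with the same loss as $w(t)$. By Lemma A.1, this point is $x(\theta(t))$, where
$$\theta(t)=\Lambda^{-1}\big(L(w(t))\big).$$
Hence $|x(\theta(t))-w(t)|\le2\kappa\Delta/\gamma$. The formula also shows that $\theta$ is continuous and piecewise $C^1$.

**Pace.** Put $G=|g(w(t))|$, $J=-\Lambda'(\theta(t))$ and $D=|\dot w(t)+g(w(t))|$. Lemmas A.1 and A.2 give
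$$1-4\kappa\le(1-\kappa^2/4)(1-2\kappa)^2\le J/G^2\le(1+2\kappa)^2,$$
so $|G^2/J-1|\le5\kappa$. The chain rule gives $\theta'=-\langle g(w),\dot w\rangle/J$, and therefore
$$|\theta'-1|\le5\kappa+1.05\,D/G.\tag{6}$$

For the flow, $D=0$. For descent with $t_*\le t_k<t<t_{k+1}$, both $w_k$ and $w(t)$ are aligned. Using (4) and $|g(w_k)|\le G+D$,
$$D\le|s(w(t))|+|s(w_k)|+\eta\beta|g(w_k)|\le\tfrac32\kappa G+\big(\tfrac32\kappa+\eta\beta\big)(G+D).$$
Since $\eta\beta\le\frac14$, we have $\frac32\kappa+\eta\beta<\frac13$. Also $\eta\beta\le\eta\gamma_{\rm flat}+\kappa/2$. Thus $D/G\le\frac32(\frac72\kappa+\eta\gamma_{\rm flat})$, and (6) gives
$$|\theta'-1|\le11\kappa+2\eta\gamma_{\rm flat}.$$

Finally, set $T_0=\theta(t_*)-t_*$ and $\tilde t=\theta(t)-T_0$. Then $\tilde t-t=\int_{t_*}^t(\theta'-1)$, which proves both theorems. ∎

### A.4 SGD on a Quadratic Function

The expected loss of SGD on $\lambda z^2/2$, started at zero, obeys
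$$m_0=0,\qquad m_{k+1}=(1-\eta_k\lambda)^2m_k+\tfrac12\lambda\eta_k^2\sigma^2.\tag{7}$$

**Lemma A.4.** *Let $\gamma\le\lambda\le1/(2\eta)$ and $e_\lambda=\lambda\eta^2\sigma^2/6$. For constant steps,*
$$\tfrac14\eta\sigma^2(1-e^{-2\gamma\eta k})\le m_k\le\tfrac14\eta\sigma^2+e_\lambda.$$
*For the schedule (2) and $k\ge k_s$, we have $m_k\le\frac12\eta_k\sigma^2+e_\lambda$. In both cases $m_k\le\eta\sigma^2/3$ for all $k$.*

*Proof.* For constant steps, the bounds follow from the exact solution
$$m_k=\frac{\eta\sigma^2}{4-2\eta\lambda}\big(1-(1-\eta\lambda)^{2k}\big).\tag{8}$$
This also gives the decay bound at $k=k_s$. If that bound holds at $k$, then with $a=\eta_k\lambda$,
$$m_{k+1}\le\tfrac12\eta_k\sigma^2(1-a)+a\cdot\tfrac12\lambda\eta_k^2\sigma^2+(1-a)e_\lambda\le\tfrac12\eta_{k+1}\sigma^2+e_\lambda.$$
Here we used $\eta_k\le\eta/2$ and $\eta_k(1-a)\le\eta_k/(1+\gamma\eta_k)=\eta_{k+1}$. The last claim follows from $e_\lambda\le\eta\sigma^2/12$. ∎

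### A.5 Proof of Theorems 3.4 and 3.5

Let $N$ be the last index considered. In both theorems $t_N\le2T$, because $\eta\le T/2$.

**Separation.** Let $w_k$ be the noiseless iterates. Theorem 3.3 applies with $\kappa=0$, so
$$w_k=x(T_0+\tilde t),\qquad|\tilde t-t_k|\le2\eta\gamma_{\rm flat}t_k.$$
Their path is a segment of the river, parallel to the constant vector $v$.

On $B=\{y\perp v:|y|\le r\}$, define $h(y)=L(w_0+y)-L(w_0)$. By (4) with $E=0$, $f$ is constant in directions orthogonal to $v$, and $s$ is constant along $v$. For $y\in B$ this gives
$$g(w_k+y)=g(w_k)+\nabla h(y),\qquad L(w_k+y)=L(w_k)+h(y).$$
So, while $y_k=\tilde w_k-w_k$ remains in $B$,
$$y_{k+1}=y_k-\eta_k\nabla h(y_k)+\eta_k\xi_k.$$

Note that $h(0)=0$ and $\nabla h(0)=0$. Put $A=\nabla^2h(0)$ and $q(z)=\frac12z^\top Az$. Using the same noise, define on $v^\perp$ the linear process
$$z_0=0,\qquad z_{k+1}=(I-\eta_kA)z_k+\eta_k\xi_k.$$
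Then $\mathbb Eq(z_k)$ is the sum of the solutions of (7) over the $d-1$ eigenvalues of $A$.

**Confinement.** Put $b=\gamma/(2d\eta\sigma^2)$ and $W_k=e^{b|z_k|^2}$. Let $a=\gamma\eta_k\le\frac12$ and $\zeta=2b\eta_k^2\sigma^2\le a/d$. A Gaussian integral gives
$$\mathbb E[W_{k+1}\mid z_0,\dots,z_k]=(1-\zeta)^{-\frac{d-1}2}\exp\frac{b|(I-\eta_kA)z_k|^2}{1-\zeta}\le e^aW_k^{1-a}\le W_k+ea.$$
The first inequality uses $(1-\zeta)^d\ge1-a\ge e^{-2a}$, and the second is weighted AM–GM.

Thus $W_k+e\gamma(t_N-t_k)$ is a nonnegative supermartingale. Ville's inequality states that any nonnegative supermartingale $X$ satisfies $\mathbb P(\max_kX_k\ge\ell)\le\mathbb EX_0/\ell$. So the event $\mathcal E=\{\max_{k\le N}|z_k|\le R\}$ satisfies
$$\mathbb P(\mathcal E^c)\le(1+2e\gamma T)e^{-bR^2}=(1+2e\gamma T)\Big(\frac\delta{8\gamma T}\Big)^2\le\delta^2.$$

**Comparison.** On $\mathcal E$, we claim that $|y_k-z_k|\le\rho R^2/(2\gamma)$ for all $k\le N$. This holds at $k=0$. If it holds at $k$, then $y_k,z_k\in B$ by (1). The map $y\mapsto y-\eta_k\nabla h(y)$ is $(1-\eta_k\gamma)$-Lipschitz on $B$, and $|\nabla h(z_k)-Az_k|\le\rho R^2/2$. Hence
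$$|y_{k+1}-z_{k+1}|\le(1-\eta_k\gamma)|y_k-z_k|+\tfrac12\eta_k\rho R^2\le\frac{\rho R^2}{2\gamma},$$
which proves the claim. Since $|\nabla h|\le\Delta$, Taylor's theorem gives, on $\mathcal E$,
$$|h(y_k)-q(z_k)|\le\frac{\Delta\rho R^2}{2\gamma}+\frac{\rho R^3}6\le C\kappa'd\eta\sigma^2+\rho R^3.$$

On $\mathcal E^c$ we use $|L(\tilde w_k)-L(w_k)|\le2M$. As $q(z_k)$ is a sum of squares of centered Gaussians, $\mathbb Eq(z_k)^2\le3(\mathbb Eq(z_k))^2$. Cauchy–Schwarz and Lemma A.4 then give $\mathbb E[q(z_k)\mathbf 1_{\mathcal E^c}]\le\delta d\eta\sigma^2$. Altogether,
$$\big|\mathbb EL(\tilde w_k)-L(w_k)-\mathbb Eq(z_k)\big|\le\epsilon_L-\tau\eta^2\sigma^2.\tag{9}$$
Summing Lemma A.4 over the eigenvalues of $A$, whose sum is at most $\tau$, proves both theorems with the clock $t_k$.

**The clock $T(k)$.** In the decay phase, $T\le T(k)\le t_k+\eta/2$. Put $\tilde t'=\tilde t\,T(k)/t_k$, so that $|\tilde t'-T(k)|\le2\eta\gamma_{\rm flat}T(k)$. Since $2\eta\gamma_{\rm flat}\le\frac14$, we have $0\le\tilde t'-\eta\le\tilde t$. As $\Lambda$ is decreasing, the upper bound remains valid with $T_0-\eta$ and $\tilde t'$ in place of $T_0$ and $\tilde t$. ∎

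### A.6 The Two Corrections

Neither argument below is used in the proofs above.

**The radius.** Suppose $U$ contains a ball around $w$ of radius greater than $2\Delta/\gamma$. Choose a unit vector $u\perp v(w)$. On the segment $w+tu$ with $|t|\le2\Delta/\gamma$, (3) gives $|P_Fu|\le\kappa$. Hence
$$u^\top Hu\ge\mu(1-\kappa^2)-\gamma_{\rm flat}\kappa^2>\gamma/2.$$
So $\langle g,u\rangle$ increases by more than $2\Delta$ along the segment, contradicting $|g|\le\Delta$. This excludes the radius $10\Delta/\gamma$ of Wen et al. (2024), and also the radius $6\Delta/\gamma$ in Assumption 2.2 of Lu et al. (2026).

**The stable-phase formula.** The original proof approximates $h(y)$ by $y^\top\nabla^2h(0)y$, without the factor $\frac12$, and drops the transient in (8). The freedom to choose $T_0$ does not repair the statement.

Take $L(a,y)=y^2-a$ on $U=(-2,5)\times(-1,1)$, extended to a bounded smooth function. Start at the origin, with $x(t)=(t,0)$, and choose
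$$\gamma=\sigma=1,\quad T=\tau=\gamma_{\max}=2,\quad\Delta=3,\quad r=\tfrac12,\quad\gamma_{\rm flat}=\rho=\eta,\quad\kappa'=3\eta,\quad\delta=\eta^2.$$
Let $\eta\to0$ with $1/\eta$ an integer. Our hypotheses hold for small $\eta$, as do the original conditions on the learning rate. Both versions of $\epsilon_L$ are $o(\eta)$, and the original time window requires $\tilde t=\eta k+O(\eta^2)$. By (8) and (9),
$$\mathbb EL(\tilde w_k)-L(x(T_0+\tilde t))=T_0+\tfrac14\eta\big(1-e^{-4\eta k}\big)+o(\eta).$$
No single $T_0$ makes this equal to $\eta/2+o(\eta)$ at both $k=1/\eta$ and $k=2/\eta$.
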